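# Berger–Tung Coding Can Be Suboptimal for Two-Component Gaussian Mixtures: The Semantic-Aware Sum Rate at High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semantic-aware multi-terminal source coding in which $L$ agents observe a binary label through independent Gaussian noises. The decoder recovers the label under logarithmic loss and every observation under mean square error (MSE). All results concern a small noise level $\sigma$ and sum rates bounded away from zero and from the label entropy. When the noise standard deviations are within a factor $1+\sqrt3$ of one another, we give a single-letter formula for the optimal sum rate, with error at most $\exp(-c/\sigma^2)$. It is attained by using the detected labels to elect one agent to describe each sample. When the label is biased and two noise variances differ, there are distortions at which the Berger–Tung bound, and each of its fixed multi-letter extensions, exceeds the optimum by at least a constant times $\sigma^6$. Under the condition on the standard deviations, we find the exact constant. Thus Berger–Tung coding, which is optimal for a bivariate Gaussian source under MSE, can fail for a mixture of two bivariate Gaussians with the same diagonal covariance.

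## I. Introduction

In semantic-aware compression, the same bits must describe an observed signal and a hidden state that gives it meaning. Liu et al. [1] studied this problem with one encoder. Shi, Shao, Wu, Chen and Zhang [2] introduced the version with separate agents, together with a Gaussian mixture model that combines logarithmic loss and MSE. They derived an outer bound and a "detect and compress" inner bound. They also asserted, without proof, that Berger–Tung coding [3], [4] is not optimal for mixtures. This raises two questions: whether the assertion is true, and what the optimal sum rate is.

The nearest solved problems suggest that it is false. Berger–Tung coding is optimal for two jointly Gaussian sources under MSE [5] and for the CEO problem under logarithmic loss [6]. It is asymptotically optimal at high resolution [7], and exactly optimal for regular finite-alphabet pairs at low distortion [8].

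Known failures include computing a function with linear or lattice codes [9], [10], and finite-alphabet examples with a common or nearly common component [11], [12]. Chen, Sun and Xu [8] give full-support finite-alphabet examples with a suboptimal sum rate. Recent work on mixtures [13] treats a single encoder. We know of no earlier result that answers the two questions for the model of [2].

We answer them for two components and independent noises, at high SNR, when the sum rate is bounded away from $0$ and $H(S)$. In this range the label is compressed lossily. The explicit outer bound of [2] concerns a different range, where each MSE is below the noise variance. Our contributions are as follows.

a) If the noise standard deviations are within a factor $1+\sqrt3$, we determine the sum rate up to an exponentially small error, for any number of agents and with both kinds of distortion constraint (Theorem 1).

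b) With no restriction on the variances, we evaluate every fixed multi-letter Berger–Tung bound to the same accuracy (Theorem 2).

c) If the label is biased and two variances differ, we show that these bounds are strictly suboptimal at suitable distortions. Under the restriction in a), we compute the leading term of the gap (Theorem 3).

Our scheme uses the common quantization layer of Wagner, Kelly and Altuğ [11]. The idea of running such a layer at finite blocklength on nearly common data is due to Shirani and Pradhan [12]. Our converse starts from the outer bound of Wagner and Anantharam [14], as do those of [2] and [8]. The main work is to minimize that bound exactly. One ingredient is the Friedgut–Kalai–Naor theorem, in the form for independent summands [15]–[17].

Section II formulates the problem and Section III gives the single-letter expressions. Section IV contains the main results, Section V the coding scheme, and Section VI the conclusion. Longer proofs are in the appendices.

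Logarithms are natural. We write $h(x)$ for the entropy of a $\pm1$ variable with mean $x$, and $\mathrm{mmse}(X|U)=\mathbb E(X-\mathbb E[X|U])^2$. Positive constants $c,C$ may change from line to line and depend only on the fixed parameters. Terms $o(\cdot)$ and $O(\cdot)$ refer to $\sigma\to0$ and are uniform over codes and auxiliary variables.

## II. Problem Formulation

Let $S\in\{-1,+1\}$ have mean $\mu\in(-1,1)$. Agent $i$ observes
$$X_i=S+\sigma_iZ_i,\qquad \sigma_i=\sigma\rho_i,\qquad i=1,\dots,L.\tag{1}$$
The $Z_i$ are independent standard Gaussians, independent of $S$, and the $\rho_i>0$ are fixed. The source is i.i.d. in time. Up to an affine change of scale, this is the model of [2] with two components and diagonal covariance.

A code of length $n$ maps each $X_i^n$ to an index in a finite set $\mathcal C_i$. Its sum rate is $\frac1n\sum_i\log|\mathcal C_i|$. For each time $j$, the decoder outputs a distribution $\hat S_j$ on $\{\pm1\}$ and estimates $\hat X_{i,j}$. The distortions are the time averages of $-\mathbb E\log\hat S_j(S_j)$ and $\mathbb E(X_{i,j}-\hat X_{i,j})^2$.

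**Definition 1.** For $\mathbf D=(D_S,D_1,\dots,D_L)$, the function $R(\mathbf D)$ is the infimum of the sum rates at which these distortions can be met to within every positive tolerance.

**Definition 2.** The $k$-letter Berger–Tung sum rate $R^{(k)}_{\rm BT}(\mathbf D)$ is the infimum of $\frac1kI(\mathbf X^k;\mathbf U|Q)$. Here $Q$ is finite and independent of the source, the $U_i$ are generated separately from $(X_i^k,Q)$, and
$$\frac1k\sum_jH(S_j|\mathbf U,Q)\le D_S,\qquad \frac1k\sum_j\mathrm{mmse}(X_{i,j}|\mathbf U,Q)\le D_i\quad\text{for all }i.$$
The alphabets of the $U_i$ are unrestricted.

Let $m_0(\mathbf D)$ be the smallest $x\in[0,1]$ with $h(x)\le D_S$ and $1-x^2\le\min_iD_i$. Without noise, the sum rate is $[h(\mu)-h(m_0)]^+$. We fix $0<\kappa<(1-|\mu|)/2$ and work on
$$\mathcal D_\kappa=\{\mathbf D:\ |\mu|+\kappa\le m_0(\mathbf D)\le1-\kappa\}.\tag{2}$$
This is the precise meaning of "rates bounded away from $0$ and $H(S)$".

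## III. Single-Letter Expressions for the Sum Rate

### A. Speaker Schemes

**Definition 3.** A *speaker scheme* consists of:

- a finite random variable $V$ such that $(S,V)$ is independent of $\mathbf Z$;
- an agent $i(V)$, called the speaker;
- a bit $B\in\{\pm1\}$ generated from $(S,V,Z_{i(V)})$.

Let $R^\star(\mathbf D)$ be the infimum of $I(S,\mathbf Z;V,B)$ over speaker schemes with
$$H(S|V,B)\le D_S,\qquad \mathrm{mmse}(X_i|V,B)\le D_i\quad\text{for all }i.$$
Let $R^\circ(\mathbf D)$ be the same infimum with $V$ required to be independent of $S$.

Thus $R^\circ$ describes time sharing among single agents, while $R^\star$ lets the choice of agent be correlated with the label.

### B. The Outer Bound in Lagrangian Form

**Definition 4.** A *configuration* is a tuple $(T,S,\mathbf Z,\mathbf U)$ such that:

- $T$ is finite and $S$ is a function of $T$, with mean $\mu$;
- $\mathbf Z$ is standard Gaussian and independent of $T$;
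- the pairs $(Z_i,U_i)$ are independent given $T$.

For multipliers $\beta,\lambda_i\ge0$, and with $X_i$ given by (1), its cost is
$$J=I(S;\mathbf U)+\sum_iI(Z_i;U_i|T)+\beta H(S|\mathbf U)+\sum_i\lambda_i\,\mathrm{mmse}(X_i|\mathbf U).\tag{3}$$

A speaker scheme is a configuration with $T=(S,V)$ and $U_i=(V,B\,1\{i(V)=i\})$. Its rate equals the sum of the mutual information terms in (3).

The next lemma is the Wagner–Anantharam argument [14], with one slack term retained.

**Lemma 1.** Let the $U_i$ be generated separately from $(S^n,Z_i^n)$. Let $J_j$ be the cost of the configuration $(S^n,S_j,\mathbf Z_j,\mathbf U)$, and put $\Theta=\sum_jH(S_j|\mathbf U)-H(S^n|\mathbf U)\ge0$. Then
$$I(S^n,\mathbf Z^n;\mathbf U)+\sum_j\Big[\beta H(S_j|\mathbf U)+\sum_i\lambda_i\mathrm{mmse}(X_{i,j}|\mathbf U)\Big]\ge\sum_jJ_j+\Theta.\tag{4}$$

*Proof.* By conditional independence, the first term equals $I(S^n;\mathbf U)+\sum_iI(Z_i^n;U_i|S^n)$. We have $I(S^n;\mathbf U)=\sum_jI(S_j;\mathbf U)+\Theta$. Since the noise samples are independent, $I(Z_i^n;U_i|S^n)\ge\sum_jI(Z_{i,j};U_i|S^n)$. ∎

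For $\Lambda\ge0$, let $m_*=m_*(\Lambda)$ be the minimizer on $[0,1]$ of $-h(x)-\Lambda x^2$. When it is positive, it solves $\operatorname{artanh}m_*=2\Lambda m_*$.

**Lemma 2.** Let $R^\bullet$ be $R^\star$ or $R^\circ$. For small $\sigma$ and $\mathbf D\in\mathcal D_\kappa$, there are multipliers $\beta,\lambda_i\in[0,C]$ with
$$R^\bullet(\mathbf D)=\inf J-\beta D_S-\sum_i\lambda_iD_i,\tag{5}$$
where the infimum is over the corresponding class of speaker schemes. Moreover:

1. If $\beta\ge1$, the scheme with constant $V$ and $B=S$ minimizes $J$ over all configurations.
2. If $\beta<1$ and $\Lambda=\sum_i\lambda_i/(1-\beta)$, then $m_*(\Lambda)=m_0(\mathbf D)+o(1)$, uniformly on $\mathcal D_\kappa$.

*Proof.* See Appendix A. ∎

## IV. Fundamental Limits for Two-Component Gaussian Mixtures

### A. Main Results

Some of our statements use the condition
$$\max_i\rho_i\le(1+\sqrt3)\min_i\rho_i.\tag{6}$$

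**Theorem 1.** For all sufficiently small $\sigma$ and all $\mathbf D\in\mathcal D_\kappa$,
$$R(\mathbf D)\le R^\star(\mathbf D)+\exp(-c/\sigma^2).$$
If (6) holds, then also $R(\mathbf D)\ge R^\star(\mathbf D)$.

**Theorem 2.** Fix $k\ge1$. For all sufficiently small $\sigma$, depending on $k$, and all $\mathbf D\in\mathcal D_\kappa$,
$$R^\circ(\mathbf D)\le R^{(k)}_{\rm BT}(\mathbf D)\le R^\circ(\mathbf D)+\exp(-c/\sigma^2).$$

The lower bounds are proved in Section IV-B and the upper bounds in Section V.

**Theorem 3.** Let $L\ge2$, $\mu\ne0$ and $\rho_1\ne\rho_2$. Fix $d\in(0,1-\mu^2)$ and $\theta\in(0,1)$, and put
$$\eta=\frac d{1-\mu^2},\qquad a=\frac{\operatorname{artanh}\sqrt{1-d}}{\sqrt{1-d}}\cdot\frac{\rho_1\rho_2}{\rho_1+\rho_2},\qquad \Gamma=\frac{a^4d\,\eta(1-\eta)^2\mu^2(\rho_1-\rho_2)^2}{2(1+3\mu^2)}.\tag{7}$$
Fix $D_S>h(\sqrt{1-d})$, and fix $D_i>d$ for $i\ge3$. As $\sigma\to0$, let $D_1,D_2\to d$ with
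$$\frac{D_1-D_2}{\sigma^2}\to\rho_1^2-\rho_2^2-2ad(1-\eta)\big(\theta\rho_1-(1-\theta)\rho_2\big).\tag{8}$$
Then, for every fixed $k$,
$$R^{(k)}_{\rm BT}(\mathbf D)-R(\mathbf D)\ge\theta(1-\theta)\,\Gamma\sigma^6+o(\sigma^6).\tag{9}$$
If (6) holds, then (9) is an equality.

*Proof.* See Appendix E. ∎

The parameter $\theta$ corresponds to the fraction of samples described by agent 1. The semantic constraint is inactive in Theorem 3, so the theorem also applies to the classical multi-terminal problem with individual MSE constraints.

**Example 1.** Take $L=2$, $\mathbb P\{S=1\}=0.6$, $(\rho_1,\rho_2)=(1.1,1)$, $D_1=D_2=0.48$ and $D_S=\log2$. Then $\eta=1/2$, $a\approx0.661$, and (8) holds with $\theta\approx0.79$. Berger–Tung coding is therefore strictly suboptimal at these fixed distortions for all small $\sigma$. The coefficient of $\sigma^6$ is about $3\times10^{-7}$, so the gain is far too small to matter in practice.

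**Corollary 1.** Assume (6). The gap $R^{(1)}_{\rm BT}-R$ is at most $\exp(-c/\sigma^2)$ on all of $\mathcal D_\kappa$, for some $c>0$ and all small $\sigma$, if and only if $\mu=0$ or all noise variances are equal.

*Proof.* See Appendix E. ∎

### B. Evaluation of the Outer Bound

Let $\beta<1$, and suppose that
$$|\mu|+\tfrac34\kappa\le m_*(\Lambda)\le1-\tfrac12\kappa .$$
By Lemma 2, this covers all the multipliers that remain to be considered. Put
$$\delta=(1-\beta)\sigma,\qquad\varepsilon=\sigma\delta,\qquad a_i=\frac{2\lambda_i\rho_i}{1-\beta},\qquad\gamma_i=\frac{\varepsilon\rho_ia_i}2.\tag{10}$$
Then $\bar a=\max_ia_i$ lies in $[c,C]$.

Let $g(x)$ be $-h(x)-\Lambda x^2$ minus its minimum. It is even and vanishes only at $\pm m_*$. Also $g''(m_*)\ge c$, because $g'$ is strictly convex on $[0,1)$ and vanishes at $0$ and $m_*$.

For a configuration, define
$$m=\mathbb E[S|\mathbf U],\qquad z_i=\mathbb E[Z_i|T,\mathbf U]/\delta,\qquad\bar z_i=\mathbb E[z_i|\mathbf U].$$
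Given $T$, the variable $z_i$ is a centered function of $U_i$. Since $\mathrm{mmse}(X_i|\mathbf U)=1+\sigma_i^2-\mathbb E(m+\sigma_i\delta\bar z_i)^2$, we have $J=J_0+\delta^2\Phi$, where
$$J_0=h(\mu)+\sum_i\lambda_i(1+\sigma_i^2)-(1-\beta)\big(h(m_*)+\Lambda m_*^2\big),$$
$$\Phi=\mathbb E\,G(m,\bar{\mathbf z})+\frac1{\delta^2}\sum_iI(Z_i;U_i|T),\qquad G(x,\mathbf z)=\frac{g(x)}\varepsilon-x\sum_ia_iz_i-\sum_i\gamma_iz_i^2.\tag{11}$$

Let $\mathcal M=[\mu-\kappa/2,\mu+\kappa/2]$. From now on, $d=1-m_*^2$ and $\eta=\eta(\nu)=d/(1-\nu^2)$.

**Lemma 3.** For $\nu\in\mathcal M$, $a\in[0,C]$ and small $\gamma,\varepsilon,\delta$, there is a scheme with label mean $\nu$ and one fixed speaker, whose coefficients are $(a,\gamma)$, with the following property. Its value $F(\nu,a,\gamma)$ of $\Phi$ is smooth in $(\nu,a,\gamma,\Lambda,\varepsilon,\delta)$, including at $\varepsilon=\delta=0$, where
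$$F(\nu,a,\gamma)=-\frac{a^2d\,(1-\eta)}{2(1-2\gamma\eta)}.\tag{12}$$

*Proof.* See Appendix B, which constructs the function $F$ used below. ∎

Write $F_i(\nu)=F(\nu,a_i,\gamma_i)$, and let $\check F$ be the lower convex envelope of $\min_iF_i$ on $\mathcal M$.

A speaker scheme with constant $V$ attains $\Phi=\min_iF_i(\mu)$. A general speaker scheme attains $\Phi=\check F(\mu)$. To see this, write $\check F(\mu)=\sum_v\vartheta_vF_{i(v)}(\nu_v)$ with $\sum_v\vartheta_v\nu_v=\mu$. Then choose $V$ with $\mathbb P\{V=v\}=\vartheta_v$ and $\mathbb E[S|V=v]=\nu_v$.

**Proposition 1.** The following hold for small $\sigma$.

a) Under (6), every configuration has $\Phi\ge\check F(\mu)$.

b) For fixed $k$, the configurations of Lemma 1 with $n=k$ satisfy $\sum_j\Phi_j+\Theta/\delta^2\ge k\min_iF_i(\mu)$.

*Proof.* See Appendices C and D. ∎

*Proof of the lower bounds in Theorems 1 and 2.* Take the multipliers of $R^\star$ at $\mathbf D$. By Lemma 2 and Proposition 1a, a speaker scheme minimizes $J$ over all configurations. Apply Lemma 1 with $\mathbf U$ equal to the indices of a code. Its sum rate is at least $\frac1nI(S^n,\mathbf Z^n;\mathbf U)$, and its decoder cannot beat the posterior distribution or the conditional mean. Hence (4) and (5) give $R\ge R^\star$.

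For Theorem 2, take the multipliers of $R^\circ$. Apply Lemmas 1 and 2 and Proposition 1b conditionally on each value of $Q$. Since $I(\mathbf X^k;\mathbf U|Q)=I(S^k,\mathbf Z^k;\mathbf U|Q)$, this gives $R^{(k)}_{\rm BT}\ge R^\circ$. ∎

**Remark 1.** Proposition 1 explains the gap. Time sharing between two agents occurs where $F_1(\mu)=F_2(\mu)$. If $\mu\ne0$ and $\rho_1\ne\rho_2$, the two curves cross there with different slopes. Their minimum has a concave corner, and the convex envelope passes strictly below it.

## V. A Coding Scheme: Detect, Elect and Compress

We use the strong functional representation lemma [18]. For any random pair $(A,A')$, there is a variable $Q$ independent of $A$ such that $A'$ is a function of $(A,Q)$ and, in bits,
$$H(A'|Q)\le I(A;A')+\log_2(I(A;A')+1)+4 .$$
For finite alphabets, $Q$ can be taken finite.

Fix a speaker scheme and apply the lemma to $k$ i.i.d. copies of $(S,V)$. This gives $V^k=f(S^k,Q)$. Agent $i$ processes each block of length $k$ as follows.

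1. **Detect.** It computes $\tilde S_{i,j}=\operatorname{sign}X_{i,j}$ and $\tilde Z_{i,j}=(X_{i,j}-\tilde S_{i,j})/\sigma_i$.
2. **Elect.** It computes $V_i^k=f(\tilde S_i^k,Q)$.
3. **Compress.** Whenever $V_{i,j}$ names it as the speaker, it draws a bit from the test channel, with input $(\tilde S_{i,j},V_{i,j},\tilde Z_{i,j})$.

Let $U_i$ consist of $V_i^k$ and these bits. The $U_i$ are conveyed by Berger–Tung coding across many blocks. The length $k$ must be large enough to quantize the labels efficiently, yet small enough that a block rarely contains a detection error. In particular, it grows as $\sigma\to0$.

**Proposition 2.** For small $\sigma$ and $\mathbf D\in\mathcal D_\kappa$,
$$R\le R^\star+\exp(-c/\sigma^2),\qquad R^{(1)}_{\rm BT}\le R^\circ+\exp(-c/\sigma^2).$$

*Proof.* See Appendix F. ∎

Since $R^{(k)}_{\rm BT}\le R^{(1)}_{\rm BT}$, this completes Theorems 1 and 2.

## VI. Conclusion

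We considered two-component mixtures with independent noises, at high SNR and at rates bounded away from $0$ and $H(S)$. There, Berger–Tung coding performs like time sharing among single agents, up to an exponentially small error. Correlating the choice of agent with the detected label can do strictly better. Under (6), no other scheme improves on this by more than an exponentially small amount.

We do not know whether (6) is necessary. Larger label alphabets, correlated noises and moderate SNR are not covered.

## Appendix A: Proof of Lemma 2

Mixing schemes shows that $R^\bullet$ is convex. It is also nonincreasing. Taking $B=S$ shows that it is at most $\log2$ whenever $D_S\ge0$ and all $D_i\ge\sigma_i^2$. On $\mathcal D_\kappa$, every coordinate of $\mathbf D$ is at least a positive constant. Hence $R^\bullet$ has uniformly bounded subgradients on a fixed neighborhood of $\mathcal D_\kappa$. Any subgradient $-(\beta,\boldsymbol\lambda)$ at $\mathbf D$ gives (5).

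For a configuration, put $m=\mathbb E[S|\mathbf U]$ and $\hat z_i=\mathbb E[Z_i|T,\mathbf U]$. We have
$$I(Z_i;U_i|T)\ge\tfrac12\mathbb E\hat z_i^2,\qquad \mathbb E[m\hat z_i]=\mathbb E[(m-S)\hat z_i],\qquad \mathbb E(m-S)^2=\mathbb E(1-m^2).$$
For small $\sigma$, we have $\lambda_i\sigma_i^2\le1/4$. The Cauchy–Schwarz inequality then gives
$$I(Z_i;U_i|T)-2\lambda_i\sigma_i\mathbb E[m\hat z_i]-\lambda_i\sigma_i^2\mathbb E\hat z_i^2\ge-4\lambda_i^2\sigma_i^2\,\mathbb E(1-m^2).$$
Expanding the MSE terms in (3), we obtain
$$J\ge h(\mu)+\sum_i\lambda_i\sigma_i^2+\mathbb E\Big[(\beta-1)h(m)+(1-C\sigma^2)(1-m^2)\sum_i\lambda_i\Big].\tag{13}$$
If $\beta\ge1$, the expectation is nonnegative, and $B=S$ attains the first two terms. This proves part 1.

Now let $\beta<1$. Put $f_\Lambda(x)=-h(x)+\Lambda(1-x^2)$, and let $\check f_\Lambda\le0$ be its convex envelope on $[-1,1]$. A scheme with constant $V$ whose bit ignores $\mathbf Z$ attains
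$$J=h(\mu)+\sum_i\lambda_i\sigma_i^2+(1-\beta)\check f_\Lambda(\mu).$$

Take a feasible scheme whose rate is sufficiently close to $R^\bullet(\mathbf D)$. By (5), it nearly minimizes $J$ and nearly satisfies complementary slackness. Using (13), we may therefore assume
$$\mathbb E\big[-h(m)+(1-C\sigma^2)\Lambda(1-m^2)\big]\le\check f_\Lambda(\mu)+\sigma,$$
and $\mathrm{mmse}(X_i|\mathbf U)\ge D_i-\sigma$ whenever $\lambda_i>0$.

Every MSE equals $\mathbb E(1-m^2)+O(\sigma)$. So if $\Lambda>0$, then $\mathbb E(1-m^2)\ge c$, and the last display gives $\Lambda\le C$. It follows that $\mathbb Ef_\Lambda(m)\le\check f_\Lambda(\mu)+o(1)$.

The tangent to $\check f_\Lambda$ at $\mu$ touches $f_\Lambda$ only at $\pm m_*$ if $m_*\ge|\mu|$, and only at $\mu$ otherwise. By compactness in $\Lambda$, the difference $|m|-\max\{m_*,|\mu|\}$ tends to zero in probability. Feasibility now gives $m_*\ge m_0-o(1)$.

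In particular, some $\lambda_i$ is positive. For that $i$, we have $1-m_*^2\ge D_i-o(1)\ge1-m_0^2-o(1)$. This proves part 2. ∎

## Appendix B: Proof of Lemma 3

We construct the scheme and record the properties needed in the converse.

**Logistic channels.** Let $Z$ be standard Gaussian, and let $\mathbb E[B|Z]=\tanh(u+\delta wZ)$. Put
$$r=\mathbb EB,\qquad y=\mathbb E[BZ]/\delta=w\,\mathbb E\cosh^{-2}(u+\delta wZ).$$
At $\delta=0$, we have $(r,y)=(\tanh u,\,w(1-r^2))$. So for small $\delta$, we may use $(r,y)$ as parameters on any fixed compact subset of $(-1,1)\times\mathbb R$.

The information $I(Z;B)=h(r)-\mathbb Eh(\tanh(u+\delta wZ))$ is smooth, is even in $\delta$, and vanishes at $\delta=0$. Thus $\mathcal I(r,y)=I(Z;B)/\delta^2$ is smooth. At $\delta=0$ it equals $y^2/(2(1-r^2))$.

**Lemma 4.** Let $A$ be the tangent plane of $\mathcal I$ at $(r,y)$. For any $U$ and any $\pm1$ variable $B'$ jointly distributed with $Z$, put $z=\mathbb E[Z|U]/\delta$. Then
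$$\frac{I(Z;U)}{\delta^2}\ge A\big(\mathbb EB',\mathbb E[B'z]\big)+\frac12\mathbb E\Big(z-\frac{y(B'-r)}{1-r^2}\Big)^2.\tag{14}$$

*Proof.* Let $\mathsf P$ be the standard Gaussian law, and let $\mathsf Q(dx)\propto\mathsf P(dx)/\cosh(u+\delta wx)$. Let $K$ be the cumulant generating function of $\mathsf Q$, and $K^*$ its Legendre transform.

A density $\exp(-\varphi)$ with $\varphi''\ge1$ has variance at most one [19]. Every exponential tilt of $\mathsf Q$ has this form. So $K''\le1$, and hence $(K^*)''\ge1$. Put $\psi(x)=[K^*(\delta x)-D(\mathsf P\|\mathsf Q)]/\delta^2$. Then
$$I(Z;U)=\mathbb E\,D(P_{Z|U}\|\mathsf Q)-D(\mathsf P\|\mathsf Q)\ge\delta^2\,\mathbb E\psi(z).$$

Equality holds for $U=B$, because $P_{Z|B=b}$ is the tilt of $\mathsf Q$ with parameter $b\delta w$. Its mean is $\delta z_b$, where $z_b=y(b-r)/(1-r^2)$. Therefore
$$\psi(z)\ge\psi(z_b)+bw(z-z_b)+\tfrac12(z-z_b)^2.$$
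Setting $b=B'$ and taking expectations gives (14) with some affine function $A$ satisfying $A(r,y)=\mathcal I(r,y)$. Applying this inequality to nearby logistic channels shows $A\le\mathcal I$ near $(r,y)$. So $A$ is the tangent plane. ∎

**The stationary scheme.** Let $p_s=(1+s\nu)/2$. Given $S=s$, use the logistic channel with parameters $(r_s,y_s)$. Put
$$r=\sum_sp_sr_s,\qquad y=\sum_sp_sy_s,\qquad m_b=\mathbb E[S|B=b],\qquad\zeta_b=\frac{\mathbb E[Z|B=b]}\delta=\frac{y(b-r)}{1-r^2}.$$
The value of $\Phi$ is
$$\phi=\sum_b\frac{1+br}2\frac{g(m_b)}\varepsilon-ay\frac{m_+-m_-}2-\frac{\gamma y^2}{1-r^2}+\sum_sp_s\mathcal I(r_s,y_s).\tag{15}$$

Use $(m_+,m_-)$ as coordinates in place of $(r_+,r_-)$, and write $m_b=bm_*+\varepsilon x_b$. Since $g=g'=0$ at $\pm m_*$, the four equations $\partial\phi/\partial m_b=\partial\phi/\partial y_s=0$ are smooth in $(x_\pm,y_\pm)$ and in all parameters, including at $\varepsilon=\delta=0$. There they read
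$$\frac{y_s}{1-r_s^2}=am_*+\frac{2\gamma y}{1-r^2},\qquad\frac{1+br}2g''(m_*)\,x_b=\text{a function of }y_\pm\text{ and the parameters}.$$
For small $\gamma$, this system is block triangular and nonsingular. The implicit function theorem gives a locally unique smooth solution, uniformly over the compact parameter range. Let $F$ be its value of $\phi$.

At this solution, define $t_b$, $\xi_b$ and $\alpha$ by
$$z_{sb}:=\frac{y_s(b-r_s)}{1-r_s^2}=\zeta_b+t_b(s-m_b),\qquad \xi_b=\frac{g'(m_b)}\varepsilon-a\zeta_b,\qquad\alpha=a\frac{m_+-m_-}2+\gamma(\zeta_+-\zeta_-).$$
All are smooth in the parameters. The tangent plane of the one-agent function $G$ at $(m_b,\zeta_b)$ is
$$\ell_b(x,z)=\frac{g(m_b)}\varepsilon+\xi_b(x-m_b)-am_bz-\gamma(2\zeta_bz-\zeta_b^2).\tag{16}$$

Freeze these planes. To first order in $(\nu,r_\pm,y_\pm)$, the function $\phi$ agrees with $\sum_sp_s\phi_s$, where
$$\phi_s(r_s,y_s)=\sum_b\frac{1+br_s}2\ell_b(s,0)-\alpha y_s+\mathcal I(r_s,y_s).$$
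Hence each $\phi_s$ is stationary. Its value is $\tau(s)$, where $\tau$ is the tangent line of $F(\cdot,a,\gamma)$ at $\nu$.

At $\varepsilon=\delta=0$, Bayes' rule gives
$$r=\nu/m_*,\qquad r_s=\eta r+s(1-\eta)/m_*,\qquad \sum_sp_s(1-r_s^2)=\eta(1-r^2).$$
Solving the equations for $y_s$ gives $y_s=\alpha(1-r_s^2)$ and
$$\alpha=\frac{am_*}{1-2\gamma\eta},\qquad\zeta_b=\alpha\eta(b-r),\qquad t_b=t:=-\frac{\alpha(1-\eta)}{m_*}.\tag{17}$$
Substitution in (15) gives (12), which proves Lemma 3. ∎

**Schemes with a common tangent.** We continue at $\varepsilon=\delta=0$. Stationarity of $\phi_s$ gives $\ell_b(s,0)=\tau(s)+\frac12\alpha^2(b-r_s)^2$. Subtracting the cases $s=\pm1$, and differentiating (12), we obtain
$$\xi_b=\partial_\nu F+t\alpha(b-\eta r),\qquad \partial_\nu F=\frac{a^2d\,\eta'(1-2\gamma)}{2(1-2\gamma\eta)^2}.\tag{18}$$
Here $\eta''>0$ and
$$\eta'=\frac{2\nu\eta}{1-\nu^2}=\nu W\eta'',\qquad W=\frac{1-\nu^2}{1+3\nu^2}.$$

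For $a\ge c$ and small $\gamma,\varepsilon,\delta$, both $\partial_aF$ and $\partial_\nu^2F$ are bounded away from zero. So $(\nu,a)\mapsto\tau$ is a local diffeomorphism. Holding $\tau$ fixed makes $(\nu,a)$ a smooth function of $\gamma$.

Denote derivatives along this curve by dots. They satisfy $\dot a\,\partial_aF+\partial_\gamma F=0$, and $\partial_\nu F$ is constant along the curve. At $\gamma=\varepsilon=\delta=0$, these two conditions and (17) give
$$\dot a=-a\eta,\quad\dot\nu=2(1-\eta)W\nu,\quad\dot\alpha=\alpha\eta,\quad\dot\eta=\eta(1-\eta)(1-W),\quad\dot t=\eta Wt.$$
Consequently, (18) yields
$$\dot\xi_b=t\alpha\eta(1+W)\big[b-\eta r-(1-\eta)r\big]=(1+W)\,t\zeta_b.\tag{19}$$

## Appendix C: Inequalities Used in Proposition 1

In this appendix we assume, for every $i$,
$$a_i=\bar a+o(1),\qquad\gamma_i=\varepsilon\rho_ia_i/2,\qquad\nu_i=\mu+o(1).$$
No relation between the $a_i$ and $\Lambda$ is used. A superscript $i$ refers to the stationary scheme at $(\nu_i,a_i,\gamma_i)$.

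Given a configuration, let $B=\operatorname{sign}m$, with $B=1$ if $m=0$. Let $O=O(T)$ be an index that maximizes $\mathbb E[z_i^2|T]$. Define
$$e_i=z_i-1\{O=i\}\,z^i_{SB},\qquad\ell=\ell^O_B(S,z_O)-m^O_B\sum_{i\ne O}a_iz_i.$$
The vector $\mathbf e$ measures the deviation from a scheme with speaker $O$. We split the cost as
$$\Phi=\Psi+\mathbb E\,\Xi,\qquad\Psi=\mathbb E\ell+\frac1{\delta^2}\sum_iI(Z_i;U_i|T),\qquad\Xi=G(m,\bar{\mathbf z})-\mathbb E[\ell|\mathbf U].\tag{20}$$

The next lemma is a weak form of the results in [15]–[17]. We include a short proof.

**Lemma 5.** Let $Y_1,\dots,Y_L$ be independent and square integrable. Let $Y=\sum_iY_i$ satisfy $|\mathbb EY|\le1-c_0$, where $c_0>0$. Then
$$\operatorname{Var}Y-\max_i\operatorname{Var}Y_i\le C(L,c_0)\,\mathbb E(|Y|-1)^2.$$

*Proof.* Put $\omega=\mathbb E(|Y|-1)^2$. Since $\operatorname{Var}Y\le2+2\omega$, we may assume that $\omega$ is small. Then $Y$ lies within $1/2$ of each of $\pm1$ with probability at least $c$.

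Let $(Y_i')$ be an independent copy. We have $\mathbb P\{|Y-Y'|\ge1\}\ge c$. So for some $l$, the difference $A=Y_l-Y_l'$ satisfies $\mathbb P\{|A|\ge1/L\}\ge c/L$. Let $A'=\sum_{i\ne l}(Y_i-Y_i')$, which is independent of $A$.

Choose the original or the copy for $Y_l$, and separately for the remaining sum. This gives four variables distributed as $Y$. Their largest distance $\varrho$ from $\{\pm1\}$ satisfies $\mathbb E\varrho^2\le4\omega$. Three of them have the form $x$, $x+|A|$ and $x+|A|+|A'|$, and two of these have the same nearest sign. Thus $\min\{|A|,|A'|\}\le2\varrho$. By independence,
$$\mathbb E\min\{L^{-2},A'^2\}\le C\omega .$$

Also $|A'|\le2+2\varrho$, so $A'^2\le16L^2\min\{L^{-2},A'^2\}+16\varrho^2$. Hence $\sum_{i\ne l}\operatorname{Var}Y_i=\frac12\mathbb EA'^2\le C\omega$. ∎

**Lemma 6.** $\Psi\ge\mathbb E\,\tau^O(S)+c\,\mathbb E|\mathbf e|^2$.

*Proof.* Condition on $T$. Then $S=s$ and $O=l$ are fixed, and the $z_i$ are independent and centered. Lemma 4 and the stationarity of $\phi_s$ give
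$$\mathbb E\,\ell^l_B(s,z_l)+\delta^{-2}I(Z_l;U_l)\ge\tau^l(s)+\tfrac12\mathbb Ee_l^2.$$
For $i\ne l$, we have $e_i=z_i$ and $\delta^{-2}I(Z_i;U_i)\ge\frac12\mathbb Ee_i^2$.

Write $e_l=z_l-\alpha_s(B-r^l_s)$, where $\alpha_s=y^l_s/(1-(r^l_s)^2)=\bar am_*+o(1)$. For $i\ne l$, independence gives $\mathbb E[Bz_i]=-\mathbb E[e_le_i]/\alpha_s$. Therefore
$$-a_i\mathbb E[m^l_Bz_i]=(1+o(1))\,\mathbb E[e_le_i].$$
Adding these estimates, the conditional value of $\Psi$ is at least
$$\tau^l(s)+\tfrac12\mathbb E\Big(\sum_ie_i\Big)^2-o(1)\,\mathbb E|\mathbf e|^2.$$

Apply Lemma 5 to $Y=r^l_s+\sum_iz_i/\alpha_s=B+\sum_ie_i/\alpha_s$. Since $z_l$ has the largest variance, $\sum_{i\ne l}\mathbb Ee_i^2\le C\,\mathbb E(\sum_ie_i)^2$. The triangle inequality gives the same bound for $\mathbb Ee_l^2$. Averaging over $T$ finishes the proof. ∎

We next bound $\Xi$. The difficulty is that $\mathbf U$ need not reveal the speaker. Put $\Delta^2=\mathbb E[(m-m_B^O)^2|\mathbf U]$ and $\|\mathbf e\|^2=\mathbb E[|\mathbf e|^2|\mathbf U]$.

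**Lemma 7.** The following hold, uniformly in the value of $\mathbf U$.

1. Always, $\Xi\ge c\Delta^2/\varepsilon-o(1)(1+\|\mathbf e\|^2)$.
2. If $O$ is constant, then $\Xi\ge-o(1)\|\mathbf e\|^2$.
3. If (6) holds and all the lines $\tau^i$ coincide, then $\Xi\ge-o(1)\|\mathbf e\|^2$.

*Proof.* Condition throughout on $\mathbf U$. Then $B=b$ is fixed, and we drop that subscript. Define
$$\pi_i=\mathbb P\{O=i\},\qquad\chi_i=\operatorname{Cov}(1\{O=i\},S),\qquad\iota=\sum_i\pi_i(1-\pi_i),\qquad N=\frac{\Delta^2}\varepsilon+\varepsilon\iota+\|\mathbf e\|^2.$$
Note that $\sum_i\chi_i=0$ and $|\chi_i|\le2\pi_i(1-\pi_i)$. Let $t,\zeta,W$ denote the values in Appendix B at $(\nu,a)=(\mu,\bar a)$ and $\gamma=\varepsilon=\delta=0$. Then $|\zeta|\ge c$. Put $\hat\pi_i=\pi_i+t\chi_i/\zeta$.

From (11) and (16) we obtain the identity
$$\begin{aligned}\Xi={}&\varepsilon^{-1}\mathbb E\big[g(m)-g(m^O)-g'(m^O)(m-m^O)\big]\\&-\mathbb E\big[(m-m^O)\big(\mathbf a\cdot\mathbf e+a_Ot^O(S-m^O)\big)\big]-\sum_i\xi^i\chi_i\\&+\sum_i\gamma_i\Big(\mathbb E\big[1\{O=i\}(2\zeta^iz_i-(\zeta^i)^2)\big]-\bar z_i^2\Big).\end{aligned}$$

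The first line is at least $c\Delta^2/\varepsilon$. Indeed, $m^i=bm_*+O(\varepsilon)$, the function $g$ is strongly convex near $bm_*$, and $g(x)\ge c(x-bm_*)^2$ whenever $bx\in[0,1]$.

The second line equals
$$-\sum_i\big[\xi^i+(m-m^i)a_it^i\big]\chi_i+O(\Delta\|\mathbf e\|+\Delta^2).$$

For the third line, write $\bar z_i=u_i+\mathbb Ee_i$, where $u_i=\pi_i\zeta^i+t^i\chi_i+t^i\pi_i(m-m^i)$. The coefficient of $\gamma_i$ is exactly
$$(1-\pi_i)(\zeta^i)^2-(\zeta^i-u_i)^2+2\mathbb E\big[(\zeta^i1\{O=i\}-u_i)e_i\big]-(\mathbb Ee_i)^2.$$
Since $|m-m^i|\le\Delta+O(\varepsilon)$, the first two terms sum to
$$\zeta^2\hat\pi_i(1-\hat\pi_i)+t\zeta\chi_i+o(\iota)+O(\iota\Delta+\Delta^2).$$
The last two terms are $O\big((\sqrt\iota+\Delta)\|\mathbf e\|+\|\mathbf e\|^2\big)$.

Because $\gamma_i=O(\varepsilon)$, each of these errors contributes $o(N)$ to $\Xi$. Thus
$$\Xi\ge\frac{c\Delta^2}\varepsilon+\sum_i\Big\{\gamma_i\big[\zeta^2\hat\pi_i(1-\hat\pi_i)+t\zeta\chi_i\big]-\big[\xi^i+(m-m^i)a_it^i\big]\chi_i\Big\}-o(N).\tag{21}$$
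The sum is $o(1)$, since $\sum_i\chi_i=0$ and the parameters of different agents differ by $o(1)$. It is zero when $\iota=0$. This proves parts 1 and 2.

For part 3, all agents lie on one curve of fixed tangent from Appendix B. Their parameters therefore differ by $O(\varepsilon)$, and $m^i-m^l=O(\varepsilon^2)$. By (19),
$$\xi^i-\xi^l=(1+W)t\zeta\,(\gamma_i-\gamma_l)+o(\varepsilon).$$
The numbers $(m-m^i)a_it^i$ differ from one another by $O(\varepsilon^2+\varepsilon\Delta)$. Hence (21) becomes
$$\Xi\ge\frac{c\Delta^2}\varepsilon+\zeta^2\sum_i\gamma_i\big[\hat\pi_i(1-\hat\pi_i)-W(\hat\pi_i-\pi_i)\big]-o(N).\tag{22}$$
If $\Delta^2\ge\varepsilon$, the first term dominates all terms of order $\varepsilon$, and the claim follows.

Otherwise $m=bm_*+o(1)$. Let $q_s(i)=\mathbb P\{O=i|S=s\}$, so that $\chi_i=\frac{1-m^2}2(q_+(i)-q_-(i))$. By (17), $t/\zeta=-(bm_*+\mu)/d$. It follows that
$$\hat\pi_i-\pi_i=x\,(q_+(i)-q_-(i)),\qquad\hat\pi_i=w_+q_+(i)+w_-q_-(i),$$
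where
$$x=-\frac{bm_*+\mu}2+o(1),\qquad w_s=\frac{1-s\mu}2+o(1),\qquad w_++w_-=1.$$
In particular, $\sum_i\hat\pi_i(1-\hat\pi_i)\ge c\iota$. Moreover,
$$\sum_i\gamma_i\hat\pi_i(1-\hat\pi_i)\ge w_+w_-\sum_{i\ne l}q_+(i)q_-(l)(\gamma_i+\gamma_l),$$
$$\sum_i\gamma_i(\hat\pi_i-\pi_i)=x\sum_{i\ne l}q_+(i)q_-(l)(\gamma_i-\gamma_l).$$

Condition (6) gives $|\gamma_i-\gamma_l|/(\gamma_i+\gamma_l)\le2\sqrt3-3+o(1)$. Also,
$$1+3\mu^2-2(2\sqrt3-3)(1+|\mu|)=3\big(|\mu|+1-2/\sqrt3\big)^2\ge0 .$$
Therefore
$$\frac{W|x|}{w_+w_-}\cdot\frac{|\gamma_i-\gamma_l|}{\gamma_i+\gamma_l}\le\frac{2(m_*+|\mu|)}{1+3\mu^2}(2\sqrt3-3)+o(1)\le\frac{m_*+|\mu|}{1+|\mu|}+o(1)\le1-c.$$
So the sum in (22) is at least $c\varepsilon\iota$. Together with the first term, it absorbs all of $o(N)$ except $o(1)\|\mathbf e\|^2$. ∎

## Appendix D: Proof of Proposition 1

We first reduce to the setting of Appendix C. Replacing $Z_i$ by $-Z_i$ in a configuration reverses the sign of $\mathbb E[m\bar z_i]$. It changes no other term of (11), and it does not change the law of $(T,\mathbf U)$. For lower bounds we may therefore assume $\mathbb E[m\bar z_i]\ge0$ for all $i$. Raising $a_i$, together with $\gamma_i=\varepsilon\rho_ia_i/2$, can then only decrease $\Phi$.

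By (12),
$$F(\nu,a,\varepsilon\rho_ia/2)=-\tfrac12a^2d(1-\eta(\nu))+o(1),\tag{23}$$
and the same holds for the first two derivatives. On $\mathcal M$, the function $1-\eta(\nu)$ is at least $c$ and is strongly concave.

**Part a).** Let $\tau$ be a supporting line of $\check F$ at $\mu$. By (23), it is within $o(1)$ of the tangent to $-\frac12\bar a^2d(1-\eta)$ at $\mu$.

Each $F_i$ lies above $\tau$ on $\mathcal M$. Raise $a_i$ until $F_i$ touches $\tau$. By (23), this happens at $a_i=\bar a+o(1)$ and at a point $\nu_i=\mu+o(1)$. That point is interior, so $\tau^i=\tau$.

Equation (20), Lemma 6 and part 3 of Lemma 7 now give
$$\Phi\ge\mathbb E\,\tau(S)+(c-o(1))\,\mathbb E|\mathbf e|^2\ge\tau(\mu)=\check F(\mu).$$

**Part b).** Let $F^\circ=\min_iF_i(\mu)$. Raise each $a_i$ until $F_i(\mu)=F^\circ$, and take $\nu_i=\mu$. Then $a_i=\bar a+o(1)$, $\tau^i(\mu)=F^\circ$, and $\tau^i-\tau^l=o(1)$.

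Suppose the claim fails along a sequence $\sigma\to0$. For each time $j$, Lemma 6 and part 1 of Lemma 7 give
$$\Phi_j\ge F^\circ-o(1)+c\,\mathbb E\big[|\mathbf e|^2+\Delta^2\big].$$
Hence $\Theta=o(1)$, and $\mathbb E|\mathbf e|^2+\mathbb E\Delta^2=o(1)$ for every $j$.

The quantity $\Theta$ is the expected divergence between the posterior of $S^k$ and the product of its marginals. With high probability, those marginals have means close to $\pm m_*$. By Pinsker's inequality, with probability $1-o(1)$ the posterior gives mass at least $c$ to every sequence $s^k$. Consequently, if an event determined by $\mathbf U$ has probability $o(1)$ given one value of $S^k$, it has probability $o(1)$ given every value.

Fix $j$, and suppose that $O(s^k)=i$ and $O(\tilde s^k)=l\ne i$. Given $s^k$, we have $B=\operatorname{sign}z_i$ with probability $1-o(1)$, and this sign is a function of $U_i$. Likewise, given $\tilde s^k$, the bit $B$ agrees with a function of $U_l$ with probability $1-o(1)$.

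By the previous paragraph, both agreements hold given $s^k$. Since $U_i$ and $U_l$ are then independent, $|\mathbb E[B|s^k]|=1-o(1)$. But $\mathbb E[z_i|s^k]=0$ and $\mathbb E|\mathbf e|^2=o(1)$ give $\mathbb E[B|s^k]=r^i_{s_j}+o(1)$, which is bounded away from $\pm1$. This is impossible, so $O$ is constant for each $j$.

Lemma 6 and part 2 of Lemma 7 now give $\Phi_j\ge F^\circ$ for every $j$. This contradicts the supposed failure. ∎

## Appendix E: Proofs of Theorem 3 and Corollary 1

**Theorem 3.** The distortions lie in some $\mathcal D_\kappa$ for small $\sigma$. By Theorems 1 and 2, it suffices to estimate $R^\circ-R^\star$.

A speaker scheme that meets the constraint on $X_1$ has $\mathbb E(1-m^2)\le d+o(1)$. All its MSEs are therefore at most $d+o(1)$. Since $x\mapsto h(\sqrt x)$ is concave and decreasing, its logarithmic loss is at most $h(\sqrt{1-d})+o(1)$. So the multipliers of both $R^\star$ and $R^\circ$ have $\beta=0$ and $\lambda_i=0$ for $i\ge3$. In particular, $\delta=\sigma$ and $\varepsilon=\sigma^2$.

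By Lemma 2, each of these multiplier pairs lies on a segment $\lambda_1+\lambda_2=\Lambda$ with $m_*(\Lambda)\to\sqrt{1-d}$. On any such segment, the quantities $d$ and $\eta(\mu)$ of Section IV-B converge to those of Theorem 3. Agents $i\ge3$ never attain $\min_iF_i$. Define
$$P_i=J_0+\sigma^2F_i(\mu)-\lambda_1D_1-\lambda_2D_2,\qquad \check P=J_0+\sigma^2\check F(\mu)-\lambda_1D_1-\lambda_2D_2 .$$
Equation (5), weak duality and Proposition 1 (with $k=1$ in part b) give three facts:

- $\min\{P_1,P_2\}\le R^\circ$, with equality at the multipliers of $R^\circ$.
- $R^\star\le\check P$ at the multipliers of $R^\star$.
- Under (6), $R^\star\ge\check P$ at every point of every such segment.

Differentiate with respect to $\lambda_1$ along a segment. By (8) and (23),
$$P_1'=2\sigma^2d(1-\eta)\big[a(\theta\rho_1-(1-\theta)\rho_2)-a_1\rho_1+o(1)\big],$$
$$P_2'=2\sigma^2d(1-\eta)\big[a(\theta\rho_1-(1-\theta)\rho_2)+a_2\rho_2+o(1)\big].$$
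Thus $-C\sigma^2\le(P_1-P_2)'\le-c\sigma^2$. There is exactly one point with $P_1=P_2$, and there $a_1$ and $a_2$ are both $a+o(1)$. Denote the common value by $P_0$, so that $P_0\le R^\circ$.

To the right of this point, $P_1'\le-c\sigma^2$. To the left, $P_2'\ge c\sigma^2$. Hence
$$\check P\le\min\{P_1,P_2\}\le P_0-c\,|P_1-P_2|.\tag{24}$$

Fix a large constant $K$, and consider the window $|P_1-P_2|\le K\sigma^6$. It has length $O(\sigma^4)$, and on it $\theta P_1'+(1-\theta)P_2'=o(\sigma^2)$. So on the window,
$$\theta P_1+(1-\theta)P_2=P_0+o(\sigma^6).\tag{25}$$

On the window, $F_1(\mu)-F_2(\mu)=O(\sigma^4)$ and $\gamma_1-\gamma_2=\frac12\sigma^2a(\rho_1-\rho_2)+o(\sigma^2)$. Smoothness of $F$ and (12) give $a_1-a_2=-a\eta(\gamma_1-\gamma_2)+o(\sigma^2)$. Then (18) gives
$$F_1'(\mu)-F_2'(\mu)=-a^2d(1-\eta)\eta'\,(\gamma_1-\gamma_2)+o(\sigma^2),\qquad F_i''(\mu)=\tfrac12a^2d\,\eta''+o(1).$$

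Both $F_1$ and $F_2$ are strongly convex on $\mathcal M$. So $\check F(\mu)$ is the minimum of
$$\vartheta F_1(\mu+(1-\vartheta)x)+(1-\vartheta)F_2(\mu-\vartheta x)$$
over $\vartheta\in[0,1]$ and admissible $x$, and we may restrict to $x=O(\sigma^2)$. By Taylor expansion, minimizing over $x$ saves $\vartheta(1-\vartheta)$ times
$$\frac{(F_1'(\mu)-F_2'(\mu))^2}{2F_1''(\mu)}+o(\sigma^4)=\Gamma\sigma^4+o(\sigma^4).$$
Here we used $\eta'^2/\eta''=2\mu^2\eta/(1+3\mu^2)$. Therefore, on the window,
$$\check P=\min_{0\le\vartheta\le1}\big[\vartheta P_1+(1-\vartheta)P_2-\vartheta(1-\vartheta)\Gamma\sigma^6\big]+o(\sigma^6).\tag{26}$$

Inside the window, take $\vartheta=\theta$ and use (25). Outside it, use (24) with $K$ large enough. In both cases,
$$\check P\le R^\circ-\theta(1-\theta)\Gamma\sigma^6+o(\sigma^6).$$
Evaluating at the multipliers of $R^\star$ proves (9).

For the reverse inequality, use the segment through the multipliers of $R^\circ$. There $P_0=R^\circ$, by (24). Choose the point with $P_1-P_2=(1-2\theta)\Gamma\sigma^6$. The minimum in (26) is then attained at $\vartheta=\theta$. So under (6),
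$$R^\star\ge\check P=R^\circ-\theta(1-\theta)\Gamma\sigma^6+o(\sigma^6).\qquad∎$$

**Corollary 1.** Suppose $\mu\ne0$ and two variances differ. Theorem 3, with $\sqrt{1-d}\in(|\mu|+\kappa,1-\kappa)$, gives a gap of order $\sigma^6$ inside $\mathcal D_\kappa$.

For the other direction, take the multipliers of $R^\circ$, and first suppose $\beta<1$. By (23), only agents with $a_i\ge\bar a/2$ can attain $\min_iF_i$, and their functions $F_i$ are convex.

- If all variances are equal, (23) is decreasing in $a$ on $[\bar a/2,\bar a]$. So $\min_iF_i$ is a single convex function.
- If $\mu=0$, each $F_i$ is even, by sign symmetry and local uniqueness of the stationary scheme. So $\min_iF_i$ is smallest at $0$.

In either case $\check F(\mu)=\min_iF_i(\mu)$. By Proposition 1a, a scheme with constant $V$ minimizes $J$ over all configurations. Lemma 2 gives the same conclusion when $\beta\ge1$. Lemma 1 and (5) then give $R\ge R^\circ$, and Theorem 2 finishes the proof. ∎

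## Appendix F: Proof of Proposition 2

The rate of a speaker scheme is $h(\mu)-H(S|V)+I(S,\mathbf Z;B|V)$. The label mean, the rate and the $L+1$ distortions are thus averages over $V$. By Carathéodory's theorem, we may assume that $V$ takes at most $L+4$ values. This reduction preserves independence of $V$ and $S$ when it holds.

Let $p=\exp(-1/(2\max_i\sigma_i^2))$. Let $\mathcal E$ be the event that some agent makes a detection error in the block, so that $\mathbb P(\mathcal E)\le kLp$.

Couple the scheme of Section V with the ideal scheme that uses the true labels and noises. The ideal tuples $(S_j,\mathbf Z_j,V_j,B_j)$ are i.i.d. with the law of the speaker scheme. Outside $\mathcal E$, the actual and ideal outputs coincide. Therefore
$$H(\mathbf U|Q)\le H(V^k|Q)+kH(B|V)+H(1_{\mathcal E})+Ck\,\mathbb P(\mathcal E),$$
$$H(\mathbf U|\mathbf X^k,Q)\ge kH(B|S,V,\mathbf Z)-k\,\mathbb P(\mathcal E)\log2.$$
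Subtracting, and using the bound on $H(V^k|Q)$, gives
$$\frac1kI(\mathbf X^k;\mathbf U|Q)\le I(S,\mathbf Z;V,B)+C\,\frac{\log(k+1)}k+Ckp.$$
We choose $k=\lceil p^{-1/2}\rceil$.

The decoder takes $V^k$ from agent 1 and each bit from the named speaker. If a bit is missing, it uses an arbitrary value. It outputs $\mathbb E[X_i|V,B]$ clipped to $[-2,2]$. It also outputs the posterior of $S$, mixed with the uniform law with weight $p$.

Clipping raises the ideal root mean square error by at most $\|(|X_i|-2)^+\|_2\le\exp(-c/\sigma^2)$. Mixing raises the logarithmic loss by at most $-\log(1-p)$. The event $\mathcal E$ adds at most $C\sqrt{\mathbb P(\mathcal E)}$ to each MSE and at most $\mathbb P(\mathcal E)\log(2/p)$ to the logarithmic loss. So the rate and all distortions exceed their ideal values by at most $\exp(-c/\sigma^2)$.

The Berger–Tung theorem [3], [4], applied to the blocks, makes the sum rate $\frac1kI(\mathbf X^k;\mathbf U|Q)$ achievable with these distortions. The auxiliaries are finite and the reconstructions are bounded, so the usual quantization of the sources reduces this step to the finite-alphabet theorem.

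If $V$ is independent of $S$, take instead $k=1$ and $Q=V$. Then $H(V|Q)=0$ and $H(1_{\mathcal E})\le\exp(-c/\sigma^2)$. The same estimates therefore hold for a single-letter Berger–Tung test channel.

Finally, start from a speaker scheme whose target distortions are all reduced by $\exp(-c/\sigma^2)$. By the uniform bound on subgradients in Appendix A, this raises $R^\star$ and $R^\circ$ by only an exponentially small amount. ∎
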